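# Worst-Case Performance of Quartic Dynamical Systems for Multiset Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiset canonical correlation analysis looks for linear features shared by several data sets. For two sets, $r$ canonical variates can be computed by the gradient system of an unconstrained quartic cost. In this paper the same cost is applied to any number of sets with positive definite covariances, and we ask how much of its maximum the system attains. From almost every initial condition it attains at least the fraction $(2+1/r)^{-2}$. When the number of sets is unrestricted this constant is exact, even for small random initial conditions. If the variates are weighted by a positive diagonal matrix $D$, a penalized system with enough extra columns guarantees, on average over a random read-out, a fraction arbitrarily close to $1/c(D)$. Here $c(D)\in[2+1/r,\,3]$ is the value of an explicit convex program, and it equals $2+1/r$ only for equal weights. For fixed $r$, fixed rational $D$ and an unrestricted number of sets, $c(D)$ is the exact threshold for polynomial time approximation unless P = NP.

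**Keywords:** Multiset canonical correlation analysis, quartic cost function, gradient dynamical systems, local maxima, Grothendieck problem

## 1 Introduction

Canonical correlation analysis (CCA) describes the linear relations between two sets of variables [2]. Its multiset extensions [3] are used when the same objects are observed in several ways. In [1], two-set CCA is solved by gradient systems of a quartic cost, with or without diagonal weights. It is remarked there that some formulations are better suited than others to several sets, but the point is not pursued.

The quartic cost has one penalty for each set, so it extends verbatim to many sets. It then has local maxima that are not global. We ask how poor the limit of the system can be, and whether another method can do better. With the number of sets unrestricted, the exact factors between the maximum and the value guaranteed are:

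| Method | Cost | Factor |
|---|---|---|
| Gradient system, almost every start | unweighted | $(2+1/r)^2$ |
| Best polynomial time method, if P ≠ NP | unweighted | $2+1/r$ |
| Best polynomial time method, if P ≠ NP | fixed rational weights $D$ | $c(D)$ |

Thus the unweighted system loses exactly the square of what is unavoidable. A penalized system approaches the last two rows.

The constrained sum-of-correlations problem behaves differently. It is NP-hard [4]. For scalar sets it is a quadratic program over signs with zero diagonal, which has no constant factor approximation unless NP has quasi-polynomial time algorithms [5].

For $r=1$ and scalar sets, our problem is equivalent to the $L_4$ Grothendieck problem. Its threshold, which is $3$ in our normalization, is known [6]-[8]. Constant factors for a wide class of norms are given in [9], and tight hardness for the noncommutative Grothendieck problem in [10]. To our knowledge, the thresholds for $r\ge2$, their dependence on the weights, and the exact factor for the gradient system are new.

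Several ideas are borrowed. Averaging a Hessian over coordinate directions is used for constrained problems in [11], [13], and extremal examples built from projectors appear in [12], [13]. Ascending an auxiliary cost to obtain better local maxima is the non-oblivious search of [14]. Our reduction follows the scheme of [7], [10].

As to notation, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $e_a$ is a coordinate vector, and $\mathbf 1$ is a vector of ones. The inequality $P\ge0$ is entrywise. For a vector $g$, $\operatorname{diag}(g)$ is the corresponding diagonal matrix, and for a matrix $Q$, $\operatorname{Diag}(Q)$ is its diagonal part.

## 2 Formulation of the Multiset CCA Problem

Consider $K$ data sets of dimensions $n_1,\dots,n_K$, and let $N=\sum n_i$. Their covariances $B_i$ are assumed positive definite, and $B$ is the block diagonal matrix that they form. The cross-covariances form a symmetric matrix $A=[A_{ij}]$ with $A_{ii}=0$. A matrix $x\in\mathbb R^{N\times r}$ has blocks $x_i\in\mathbb R^{n_i\times r}$ and columns $x^a$. For $D=\operatorname{diag}(d)$ with all $d_a>0$, let

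$$F_D(x)=\operatorname{tr}\Big\{\tfrac12x^TAxD-\tfrac14\sum_i(x_i^TB_ix_i)^2\Big\},\qquad F_D^*=\max F_D .\tag{1}$$

The gradient system is

$$\dot x_i=(Ax)_iD-B_ix_ix_i^TB_ix_i,\qquad i=1,\dots,K.\tag{2}$$

For $K=2$, (1) is the cost (41) of [1], or the cost (17) there if $D=I$.

A stationary point with negative semidefinite Hessian will be called a *second order point*. By Theorem 7 (see Appendix), almost every solution of (2) converges to such a point.

**Remark 1:** The substitution $z_i=B_i^{1/2}x_i$ replaces $B$ by $I$ and $A$ by $B^{-1/2}AB^{-1/2}$. It preserves values and second order points, so we may assume $B=I$ when studying these.

**Remark 2:** Replacing $A$ by $\beta A$, $\beta>0$, replaces each solution $x(t)$ by $\sqrt\beta\,x(\beta t)$ and multiplies its values by $\beta^2$. For small $\beta$, the matrix $B+\beta A$ is positive definite. Hence every example below can be rescaled to a genuine joint covariance.

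**Remark 3:** Let $B=I$. At a stationary point, differentiating $F_D(tx)$ at $t=1$ gives

$$4F_D(x)=\operatorname{tr}(x^TAxD)=\sum_i\|x_i^Tx_i\|^2.\tag{3}$$

At any point, the Hessian form is

$$\nabla^2F_D(x)[\xi]=\operatorname{tr}(\xi^TA\xi D)-\sum_i\Big\{\|\xi_ix_i^T\|^2+\|x_i^T\xi_i\|^2+\operatorname{tr}\big((x_i^T\xi_i)^2\big)\Big\}.\tag{4}$$

The braces are nonnegative, so the quartic penalty is convex. For $v\in\mathbb R^N$, (4) gives

$$\nabla^2F_D(x)[ve_a^T]=d_av^TAv-\sum_i\Big\{\|v_i\|^2\|x_i^a\|^2+\|x_i^Tv_i\|^2+(v_i^Tx_i^a)^2\Big\}.\tag{5}$$

## 3 Unconstrained Cost Functions for Several Sets

### 3.1 The Unweighted Quartic Cost Function

In this subsection $D=I$ and $F=F_I$. We begin with a small example.

**Example:** Take four scalar sets, $B=I$, $r=1$ and $1<\theta<3$. Let $A_{12}=A_{34}=(1+\theta)/2$, and let the entries joining $\{1,2\}$ to $\{3,4\}$ equal $(1-\theta)/4$. The vectors $x=(1,1,1,1)^T$ and $y=(1,1,-1,-1)^T$ have eigenvalues $1$ and $\theta$, and the other eigenvalues are negative. The Hessian at the stationary point $x$ is $A-3I$, so $x$ is a strict local maximizer. However, $F(x)=1$ and $F(\sqrt\theta\,y)=\theta^2$, which may be arbitrarily close to $9$.

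Additional sets cannot make this worse, and additional variates make it better.

**Theorem 1.** *Every second order point $x$ of $F$ satisfies*

$$F^*\le(2+1/r)^2F(x).$$

*In particular, this holds for the limit of almost every solution of (2).*

**Proof:** Assume $B=I$, and let $y$ be a global maximizer. The form (5) is nonpositive. Summing it over $a$ and over the columns $v$ of $y$ yields

$$r\operatorname{tr}(y^TAy)\le\sum_i\big\{\|x_i\|^2\|y_i\|^2+(r+1)\|x_i^Ty_i\|^2\big\}.$$

Since $x_i$ and $y_i$ have $r$ columns, $\|x_i\|^2\|y_i\|^2\le r\|x_i^Tx_i\|\,\|y_i^Ty_i\|$. Also,

$$\|x_i^Ty_i\|^2=\langle x_ix_i^T,y_iy_i^T\rangle\le\|x_i^Tx_i\|\,\|y_i^Ty_i\|.$$

The Cauchy-Schwarz inequality and (3) now give $4rF^*\le(2r+1)\sqrt{4F(x)\cdot4F^*}$. ∎

The constant is exact for every $r$, and random initialization does not avoid the loss.

**Theorem 2.** *Let $r\ge1$ and $0<\rho<(2+1/r)^2$. There exist $K$ and covariance data with all $n_i=r$ that have the following property. For almost every $x_0$, and all $\epsilon>0$ small enough depending on $x_0$, the solution of (2) starting at $\epsilon x_0$ converges to a local maximizer $\bar x$ with $0<\rho F(\bar x)<F^*$.*

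**Proof:** *The data.* Let $O_1,\dots,O_\ell$ list all $r\times r$ signed permutation matrices, each equally often, and let $O_0=0$. Choose $1<\theta<2+1/r$ and $\ell$ so that $\theta^2\ell/(\ell+1)>\rho$. We have $\sum O_j=0$, and the average of $(O_j)_{ab}(O_j)_{a'b'}$ over $j\ge1$ is $\delta_{aa'}\delta_{bb'}/r$. Hence, for every $r\times r$ matrix $S$,

$$\frac1\ell\sum_{j=1}^\ell\operatorname{tr}\big((O_jS)^2\big)=\frac1r\|S\|^2.\tag{6}$$

Take $m$ sets of each *type* $j=0,\dots,\ell$, so that $K=(\ell+1)m$. Let $X$ have all blocks equal to $I$, and let $Y$ have the block $O_j$ on sets of type $j$. Split $\mathbb R^{Kr}$ into four orthogonal subspaces:

- $\mathcal V_1$: all blocks are equal.
- $\mathcal V_2$: the blocks take one value on type $0$ and one value elsewhere, and sum to zero.
- $\mathcal V_3$: the blocks depend only on the type, vanish on type $0$, and sum to zero.
- $\mathcal V_4$: the blocks sum to zero within each type.

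The range of $Y$ lies in $\mathcal V_3$. Define a symmetric matrix $\bar A$ to act as $1$ on $\mathcal V_1$, as $1/2$ on $\mathcal V_2$, as $\theta$ on the range of $Y$, and as $-L$ on the orthogonal complement of that range in $\mathcal V_3$. On $\mathcal V_4$, let it multiply blocks of type $j$ by $\mu_j$.

The diagonal blocks of the projectors onto $\mathcal V_1,\mathcal V_2,\mathcal V_3$ and the range of $Y$ are scalar, depend only on the type, and are at most $1/m$. Thus suitable $\mu_j=O((L+1)/m)$ make all diagonal blocks of $\bar A$ vanish. We choose $L$ below, independently of $m$, and then take $m$ so large that all $|\mu_j|<1/2$.

Finally, let $B_i=6I$ on type $0$ and $B_i=I$ elsewhere, and put $A=B^{1/2}\bar AB^{1/2}$.

*A poor local maximum.* In the coordinates $z$ of Remark 1, $X$ is stationary and

$$F(X)=Kr/4,\qquad F(\sqrt\theta\,Y)=\theta^2\ell mr/4>\rho F(X).$$

By (4), the Hessian form at $X$ is

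$$\operatorname{tr}(\xi^T\bar A\xi)-\sum_i\big\{2\|\xi_i\|^2+\operatorname{tr}(\xi_i^2)\big\}.$$

The space of matrices with columns in $\mathcal V_k$ is invariant under blockwise transposition. The form therefore splits over $k=1,\dots,4$.

The subtracted sum is at least $\|\xi\|^2$, so the form is negative definite for $k=2,4$. For $k=3$, its value at $\xi=YS$ is $\ell m(\theta-2-1/r)\|S\|^2$ by (6). This is negative for $S\ne0$, so the whole form is negative definite when $L$ is large. Since this form is $m$ times one that does not involve $m$, the choice of $L$ is independent of $m$. For $k=1$, the value at $\xi=XS$ is $-\frac K2\|S+S^T\|^2$.

Thus the Hessian is negative semidefinite, and its kernel is the tangent space of $\mathcal M=\{XQ:Q^TQ=I\}$. Consequently $\mathcal M$ is a compact nondegenerate manifold of local maximizers, and all solutions entering some neighborhood of $\mathcal M$ converge to points of $\mathcal M$.

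*The trajectory.* Suppose that the blocks of $z$ equal $U\operatorname{diag}(p_1,\dots,p_r)V^T$ on type $0$ and $U\operatorname{diag}(q_1,\dots,q_r)V^T$ elsewhere, with $U,V$ orthogonal. This form is preserved by (2), and each pair $(p_a,q_a)$ solves

$$\dot p=6\Big(\frac{p+u}2-p^3\Big),\qquad\dot q=\frac{q+u}2-q^3,\qquad u=\frac{p+\ell q}{\ell+1}.\tag{7}$$

The square $[0,1]^2$ is invariant under (7). In it, $h=\min(p,q)$ satisfies $\dot h\ge h-h^3$ almost everywhere. Hence solutions starting in $[\delta,1]^2$, $\delta>0$, converge uniformly to $(1,1)$.

The linear part of (7) is a positive matrix with a diagonal entry larger than $3$. Its Perron eigenvalue $\nu$ exceeds $3$ and has a positive eigenvector $(p_0,q_0)$. The eigenvalues of $A$ on $\mathcal V_3+\mathcal V_4$ are less than $3$, so $\nu$ is the largest eigenvalue of $A$. Let $\Pi$ be its spectral projector. In the coordinates $z$, the matrix $\Pi x_0$ has blocks $p_0S$ and $q_0S$, and $S$ is nonsingular for almost every $x_0$. Fix such an $x_0$, and take $U,V$ from the singular value decomposition of $S$.

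Let $\varphi_t$ be the flow of (2). Convexity of the penalty gives the first estimate below, and variation of constants then gives the second:

$$\|\varphi_t(x)-\varphi_t(y)\|\le e^{\nu t}\|x-y\|,\qquad\|\varphi_t(x)-e^{tA}x\|\le Ce^{3\nu t}\|x\|^3.\tag{8}$$

Put $t_\epsilon=\nu^{-1}\log(1/\epsilon)$. By (8),

$$\varphi_{t_\epsilon-t_0}(\epsilon\Pi x_0)=e^{-\nu t_0}\Pi x_0+O(e^{-3\nu t_0}).$$

For a large fixed $t_0$, all pairs $(p_a,q_a)$ then lie in a square $[\delta,1]^2$ that does not depend on $\epsilon$. Hence, for a large fixed $t_1$, the point $\varphi_{t_\epsilon+t_1}(\epsilon\Pi x_0)$ is as close to $\mathcal M$ as we wish.

By the second estimate in (8), the solutions from $\epsilon x_0$ and $\epsilon\Pi x_0$ differ at time $t_\epsilon/2$ by

$$O(\epsilon^{1-3/(2\nu)})+O(\epsilon^{3/2})=o(\epsilon^{1/2}).$$

By the first estimate, they differ by $o(1)$ at time $t_\epsilon+t_1$. For small $\epsilon$, the solution from $\epsilon x_0$ therefore converges to a point of $\mathcal M$. ∎

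### 3.2 The Weighted Quartic Cost Function

We now introduce the constant that governs arbitrary weights. For an $r\times r$ matrix $P$, let $p=P^T\mathbf 1$ and

$$M(P)=P^TP+\operatorname{Diag}(P^TP+pp^T).$$

Define

$$c(D)=\min\big\{\lambda_{\max}(M(P)):\ P\ge0,\ P^Td=d\big\}.\tag{9}$$

With $\Phi(W)=\|W\mathbf 1\|^2+\|W^T\mathbf 1\|^2+\|W\|^2$, we have

$$g^TM(P)g=\Phi(P\operatorname{diag}(g)).\tag{10}$$

Thus (9) is a convex program over a compact polytope.

**Proposition 3.** *We have $2+1/r\le c(D)\le3$, and $c(D)=2+1/r$ exactly when all weights are equal. If the ratio of any two weights with different indices, larger to smaller, is at least $(3+\sqrt5)/2$, then $c(D)=3$.*

**Proof:** The choice $P=I$ gives $3$. For equal weights, $P=\mathbf 1\mathbf 1^T/r$ gives $2+1/r$.

For the lower bounds, take any feasible $P$, and put $g_a=d_a^2$ and $W=P\operatorname{diag}(g)$. Then $d^TWd=\|g\|^2$, so

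$$g^TW\mathbf 1+g^TW^T\mathbf 1=\sum_{a,b}W_{ab}(d_a^2+d_b^2)\ge2\|g\|^2.\tag{11}$$

By Cauchy-Schwarz, $\|W\mathbf 1\|^2+\|W^T\mathbf 1\|^2\ge2\|g\|^2$. Each term on the left is at most $r\|W\|^2$. Hence $\Phi(W)\ge(2+1/r)\|g\|^2$. Equality forces $W$ to be a positive constant matrix, and equality in (11) then forces equal weights.

Under the ratio condition, $d_a^2+d_b^2\ge3d_ad_b$ for $a\ne b$. Therefore

$$g^TW\mathbf 1+g^TW^T\mathbf 1+\sum_ag_aW_{aa}\ge3\|g\|^2,$$

and Cauchy-Schwarz gives $\Phi(W)\ge3\|g\|^2$. ∎

Assume $B=I$. For a tuple $Z=(Z^1,\dots,Z^r)$ of symmetric $N\times N$ matrices, let $Z_i^a$ be the $i$th diagonal block of $Z^a$. Define

$$\Lambda(Z)=\sum_ad_a\operatorname{tr}(AZ^a)$$

and the positive semidefinite bilinear form

$$\Psi(Z,\tilde Z)=\sum_i\Big\{\Big\langle\sum_aZ_i^a,\sum_a\tilde Z_i^a\Big\rangle+\sum_a\langle Z_i^a,\tilde Z_i^a\rangle+\sum_a\operatorname{tr}Z_i^a\operatorname{tr}\tilde Z_i^a\Big\}.$$

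The matrix $P$ serves to mix the columns of an optimal solution.

**Lemma 4.** *There is a tuple $\tilde Z$ of positive semidefinite matrices such that $\Lambda(\tilde Z)=4F_D^*$ and $\Psi(\tilde Z,\tilde Z)\le4c(D)F_D^*$.*

**Proof:** Let $y$ maximize $F_D$, let $P$ solve (9), and set $\tilde Z^a=\sum_bP_{ab}\,y^b(y^b)^T$. The first assertion follows from $P^Td=d$ and (3).

Fix $i$, let $G=y_i^Ty_i$, and let $g$ be the vector of its diagonal entries. With $Q=P^TP+pp^T$, the $i$th term of $\Psi(\tilde Z,\tilde Z)$ is

$$\|Pg\|^2+\sum_{a,b}Q_{ab}G_{ab}^2=g^TM(P)g+\sum_{a\ne b}Q_{ab}G_{ab}^2.$$

Since $Q$ is positive semidefinite, $Q_{ab}\le\max_kQ_{kk}\le\max_kM(P)_{kk}\le c(D)$. The term is thus at most $c(D)\|G\|^2$. Summing over $i$ and using (3) completes the proof. ∎

### 3.3 The Use of Penalty Terms

Fix an integer $s\ge1$, and replace each column $x^a$ by a matrix $w^a\in\mathbb R^{N\times s}$. Variates are read out as

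$$x^a=\sqrt s\,w^a\eta_a,\tag{12}$$

where the $\eta_a$ are independent and uniform on the unit sphere of $\mathbb R^s$. Let $F_{D,s}(w)=\mathbb E\,F_D(x)$. Put $\kappa=s/(s+2)$ and $G_i^{ab}=(w_i^a)^TB_iw_i^b$. By (19) in the Appendix,

$$F_{D,s}(w)=\tfrac12\sum_ad_a\operatorname{tr}\big((w^a)^TAw^a\big)-\tfrac14\sum_i\Big\{\sum_{a\ne b}\|G_i^{ab}\|^2+\kappa\sum_a\big(2\|G_i^{aa}\|^2+(\operatorname{tr}G_i^{aa})^2\big)\Big\}.\tag{13}$$

Its gradient system is

$$\dot w_i^a=d_a(Aw^a)_i-B_i\Big\{\sum_{b\ne a}w_i^bG_i^{ba}+\kappa\,w_i^a\big(2G_i^{aa}+(\operatorname{tr}G_i^{aa})I\big)\Big\}.\tag{14}$$

For $s=1$ this is (2). Like (2), it involves no inverses or square roots of covariances.

**Theorem 5.** *Every second order point $w$ of $F_{D,s}$ satisfies*

$$F_D^*\le(1+2/s)\,c(D)\,F_{D,s}(w).$$

*In particular, this holds for the limit of almost every solution of (14).*

**Proof:** Assume $B=I$, and let $Z^a=w^a(w^a)^T=\mathbb E\,x^a(x^a)^T$. Perturbing $w^a$ in the direction $ve_k^T$ perturbs $x$ in the direction $\sqrt s\,(\eta_a)_k\,ve_a^T$. Summing the second derivatives over $k=1,\dots,s$ gives

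$$\mathbb E\,\nabla^2F_D(x)[ve_a^T]\le0.$$

By (5), this means

$$d_av^TAv\le\sum_i\Big\{\|v_i\|^2\operatorname{tr}Z_i^a+v_i^T\Big(\sum_bZ_i^b+Z_i^a\Big)v_i\Big\}.$$

Decomposing each $\tilde Z^a$ into rank one terms, we obtain $\Lambda(\tilde Z)\le\Psi(Z,\tilde Z)$ for every positive semidefinite tuple $\tilde Z$.

The sum of the braces in (13) equals $4F_{D,s}(w)$, by the argument used for (3). With $\kappa$ replaced by $1$, that sum is $\Psi(Z,Z)$. Hence $\Psi(Z,Z)\le4F_{D,s}(w)/\kappa$. Taking $\tilde Z$ from Lemma 4 and applying Cauchy-Schwarz to $\Psi$ yields

$$4F_D^*\le\sqrt{4F_{D,s}(w)/\kappa}\,\sqrt{4c(D)F_D^*}.\qquad∎$$

**Remark 4:** For $s=1$, the weighted system (2) loses at most the factor $3c(D)\le9$. If $d_1\ge3d_a$ for all $a>1$, the factor $9$ is exact for second order points. Indeed, for the data of the Example, the point $\sqrt{d_1}\,\mathbf 1e_1^T$ is stationary with value $d_1^2$. Its Hessian blocks $d_1(A-3I)$ and $d_aA-d_1I$ are negative definite, while $F_D^*\ge\theta^2d_1^2$.

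### 3.4 Optimality of the Constant

The limit of Theorem 5 as $s\to\infty$ is also the limit of efficient computation.

**Theorem 6.** *Fix $r$, a rational $D$ and $0<\epsilon<1$. Let the input consist of $K$ and rational covariance data.*

*(a) A deterministic polynomial time algorithm finds $x$ with $F_D^*\le(c(D)+\epsilon)F_D(x)$.*

*(b) It is NP-hard to approximate $F_D^*$ within the factor $c(D)-\epsilon$, even if all $n_i=r$, $B=I$, and $I+A$ is positive definite.*

**Proof:** Write $c=c(D)$.

(a) We may assume $A\ne0$. The function $J(Z)=\frac12\Lambda(Z)-\frac14\Psi(Z,Z)$ is concave on positive semidefinite tuples, and Lemma 4 gives $J(\tilde Z/c)\ge F_D^*/c$. In the original coordinates $J$ has rational coefficients. Both $1/F_D^*$ and the radius of $\{J\ge0\}$ are at most exponential in a polynomial of the input size. The ellipsoid method [15] therefore maximizes $J$ to any fixed relative accuracy in polynomial time.

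Factor the result, to sufficient accuracy, as $Z^a=w^a(w^a)^T$. Let $x^a=w^a\omega_a$, where the $\omega_a$ are independent uniform sign vectors. By (20), $\mathbb E\,F_D(x)\ge J(Z)$. Since $F_D(x)$ is a quartic polynomial in the signs, they can be fixed one at a time without decreasing its conditional expectation.

(b) *A dual solution.* For $P\ge0$, the entries of $M(P)$ are nonnegative. Hence $\lambda_{\max}(M(P))$ is the maximum of

$$\sum_{a,b}M(P)_{ab}\sqrt{h_ah_b}$$

over probability vectors $h$. This expression is concave in $h$, and it is convex in $P$ by (10). The minimax theorem gives a unit vector $g\ge0$ with

$$c=\min_P\Phi(P\operatorname{diag}(g))=\min\{\Phi(W):W\ge0,\ W^Td=Dg\}.$$

Let $W^*$ attain the last minimum. As the constraints are linear, there is a multiplier $\lambda\in\mathbb R^r$ for which $W^*$ also attains

$$\Gamma(\lambda)=\max_{W\ge0}\{2d^TW\lambda-\Phi(W)\}.$$

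Optimality along the ray through $W^*$ gives $d^TW^*\lambda=\Phi(W^*)$. Therefore

$$\lambda^TDg=c,\qquad\Gamma(\lambda)=c.\tag{15}$$

Since $\Gamma$ is continuous, we may replace $\lambda$ by a rational vector for which (15) holds up to an arbitrarily small error. Below, $C$ denotes constants depending only on $D$ and $\lambda$.

*The instance.* Fix a large integer $R$, and let $\delta=\tau=R^{-2}$ and $L=R^8$. Take a label cover instance as in Theorem 8, with the parameters supplied by Lemma 9. Let $\mathcal U$ be the space defined in (21).

Introduce an $r$-dimensional set for each pair $(v,\omega)$, where $v\in V$ and $\omega\in\{\pm1\}^{r\times n}$. Let $\Pi_b$ be the orthogonal projector onto the vectors with blocks

$$e_b\sum_j\omega_{bj}\alpha_{vj},\qquad\alpha\in\mathcal U.$$

These $r$ subspaces are mutually orthogonal. Put $\Pi=\sum_b\Pi_b$ and

$$A_0=\sum_b\lambda_b\Pi_b-L(I-\Pi).$$

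This rational matrix is computable in polynomial time, since $n$ is constant. Its diagonal blocks will be removed at the end. Let $f$ be the cost (1) for $A_0$ and $B=I$, divided by the number of sets. The symbol $\mathbb E$ now denotes the average over $(v,\omega)$.

*Satisfiable instances.* If the labeling $v\mapsto j(v)$ satisfies every edge, its indicator array belongs to $\mathcal U$. Take the block $x_{v,\omega}$ to be diagonal, with entries $\omega_{b,j(v)}\sqrt{cg_b}$. Column $b$ of $x$ lies in the range of $\Pi_b$, so

$$\max f\ge\tfrac12c\,\lambda^TDg-\tfrac14c^2.\tag{16}$$

*Unsatisfiable instances.* Suppose that the second case of Theorem 8 holds. Let $x$ maximize $f$, and let $y=\Pi x$. Row $b$ of $y_{v,\omega}$ has the form $\sum_j\omega_{bj}\alpha_{vbj}^T$ with $\alpha_{vbj}\in\mathbb R^r$. For fixed $a,b$, the array of entries $\alpha_{vbj}(a)$ belongs to $\mathcal U$. Define

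$$W^v_{ab}=\sum_j\alpha_{vbj}(a)^2,\qquad\rho_v^2=\sum_{a,b}W_{ab}^v=\mathbb E_\omega\|y_{v,\omega}\|^2.$$

Omitting the subscripts $(v,\omega)$ inside averages, we have

$$f(x)=\tfrac12\mathbb E\,d^TW^v\lambda-\tfrac L2\mathbb E\|(x-y)D^{1/2}\|^2-\tfrac14\mathbb E\|x^Tx\|^2.\tag{17}$$

The first term is at most $C\,\mathbb E\|x\|^2$. Since $f(x)\ge0$ and $\|x^Tx\|^2\ge\|x\|^4/r$, it follows that

$$\mathbb E\|x\|^4\le C,\qquad\mathbb E\|x-y\|^2\le C/L.$$

Call $v$ *regular* if $\rho_v\le R$ and all $|\alpha_{vbj}(a)|<\tau$. By Markov's inequality and Lemma 9, the fraction of irregular vertices is at most $C/R^2+r^2\delta$. Use $\|y\|^2\le2\|x\|^2+2\|x-y\|^2$ and Cauchy-Schwarz. The irregular vertices then contribute at most $C/R$ to $\mathbb E\rho_v^2$, and hence at most $C/R$ to (17).

For a regular vertex, convexity of the penalty gives

$$\|x^Tx\|^2\ge\|y^Ty\|^2-4\|y\|^3\|x-y\|.$$

Khintchine's inequality gives $\mathbb E_\omega\|y\|^6\le CR^6$. Replacing $x$ by $y$ in the penalty at all regular vertices thus costs at most $CR^3L^{-1/2}=C/R$.

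The rows of $y_{v,\omega}$ are independent, with covariances $\Sigma_b=\sum_j\alpha_{vbj}\alpha_{vbj}^T$. By (20),

$$\mathbb E_\omega\|y^Ty\|^2=\Big\|\sum_b\Sigma_b\Big\|^2+\sum_b(\operatorname{tr}\Sigma_b)^2+\sum_b\|\Sigma_b\|^2-2\sum_{b,j}\|\alpha_{vbj}\|^4.$$

Keeping only the diagonal entries $(\Sigma_b)_{aa}=W_{ab}^v$ shows that this is at least $\Phi(W^v)-2r\tau^2R^2$. Since $\Gamma(\lambda)\ge0$, we conclude that

$$\max f\le\tfrac14\Gamma(\lambda)+C/R.\tag{18}$$

*Removal of the diagonal blocks.* Replace every set by $m=R^9$ copies, and $A_0$ by $m^{-1}\mathbf 1\mathbf 1^T\otimes A_0$. Averaging $x$ over copies preserves the quadratic term and does not increase the convex penalty. Thus $\max f$ is unchanged.

Now delete the diagonal blocks. This perturbation has spectral norm at most $CL/m=C/R$. Before and after it, the largest eigenvalue is at most $C$, so maximizers satisfy $\mathbb E\|x\|^2\le C$. Hence $\max f$ changes by at most $C/R$. Finally, rescale as in Remark 2.

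By (15), the bounds (16) and (18) are arbitrarily close to $c^2/4$ and $c/4$. Their ratio exceeds $c-\epsilon$ for a suitable rational $\lambda$ and large $R$. ∎

## 4 Conclusion

We have determined what the quartic formulation of CCA guarantees for an arbitrary number of data sets. Its unweighted gradient system has the exact worst-case factor $(2+1/r)^2$. The polynomial time threshold is $c(D)$, and the system (14) approaches it with a number of columns that does not depend on the number or dimensions of the sets. Unequal weights, which serve to separate individual variates in the two-set case, strictly raise this threshold.

The lower bounds of Theorems 2 and 6 allow the number of sets to grow, and no bound on the convergence time of (2) or (14) is claimed. The exact factor of (2) for a fixed number of sets, or for general unequal weights, is left open.

## 5 Appendix

We collect the auxiliary results used above.

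### 5.1 Moments and Gradient Systems

Let $G$ be symmetric of order $s$. If $\eta$ is uniform on the unit sphere and $\omega$ is a uniform sign vector, then

$$s^2\,\mathbb E(\eta^TG\eta)^2=\frac s{s+2}\big((\operatorname{tr}G)^2+2\|G\|^2\big),\tag{19}$$

$$\mathbb E(\omega^TG\omega)^2=(\operatorname{tr}G)^2+2\|G\|^2-2\sum_jG_{jj}^2.\tag{20}$$

**Theorem 7** [16], [17]. *Let $F$ be a polynomial with $F(x)\to-\infty$ as $\|x\|\to\infty$. Every solution of $\dot x=\nabla F(x)$ converges to a stationary point. For almost every initial condition, the Hessian at the limit is negative semidefinite.*

The first assertion is Łojasiewicz's theorem, since solutions are bounded. The second is the saddle avoidance theorem of [17], applied to the time-one map. Both (1) and (13) satisfy the hypothesis.

### 5.2 Smooth Label Cover

An instance consists of a regular graph $(V,\mathcal E)$ and maps $\pi_{ev}:\{1,\dots,n\}\to\{1,\dots,k\}$, one for each edge $e$ and each endpoint $v$. A labeling $j(\cdot)$ satisfies $e=uv$ if $\pi_{eu}(j(u))=\pi_{ev}(j(v))$.

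**Theorem 8** ([7], as stated in [10, Theorem 2.1]). *For $\zeta,\gamma>0$ there are integers $n(\zeta,\gamma)$, $k(\zeta,\gamma)$ and $t(\zeta)$ such that it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies less than a fraction $\zeta$ of them. The instances may be assumed to have the following properties.*

1. *For each $v$ and $j\ne j'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(j)=\pi_{ev}(j')$.*
2. *Every fiber of every $\pi_{ev}$ has at most $t$ elements.*
3. *Any $\delta|V|$ vertices span at least $\delta^2|\mathcal E|/2$ edges.*

Let $\mathcal U$ be the space of real arrays $(\alpha_{vj})$ such that, for all edges $e=uv$ and all $l$,

$$\sum_{j\in\pi_{eu}^{-1}(l)}\alpha_{uj}=\sum_{j\in\pi_{ev}^{-1}(l)}\alpha_{vj}.\tag{21}$$

The next lemma is the decoding argument of [10, Section 3.3], in the form that we need.

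**Lemma 9.** *Given $\delta,\tau,R>0$, there are $\zeta,\gamma>0$ with the following property. In the second case of Theorem 8, for every $\alpha\in\mathcal U$, fewer than $\delta|V|$ vertices satisfy both $\sum_j\alpha_{vj}^2\le R^2$ and $\max_j|\alpha_{vj}|\ge\tau$.*

**Proof:** Put

$$\zeta=\frac{\delta^2}4\Big(\frac{\tau^2}{4R^2}\Big)^2,\qquad t=t(\zeta),\qquad\beta=\frac{16t^2R^2}{\tau^2},\qquad\gamma=\frac{\delta^2}{4\beta^2}.$$

Suppose that the set $V'$ of such vertices has at least $\delta|V|$ elements. For $v\in V'$, let

$$S_v=\{j:|\alpha_{vj}|\ge\tau/2\},\qquad S_v'=\{j:|\alpha_{vj}|\ge\tau/(4t)\}.$$

Then $|S_v|\le4R^2/\tau^2$ and $|S_v'|\le\beta$. By property 1, at most $\gamma\beta^2|\mathcal E|$ edges have an endpoint $v\in V'$ at which $\pi_{ev}$ is not injective on $S_v'$. By property 3, at least $\delta^2|\mathcal E|/4$ other edges lie inside $V'$.

Let $e=uv$ be one of them. Choose $j$ with $|\alpha_{uj}|\ge\tau$, and let $l=\pi_{eu}(j)$. The left side of (21) has magnitude at least $3\tau/4$. On the right side at most one index lies in $S_v'$, and the others contribute at most $\tau/4$. Hence $S_v$ meets $\pi_{ev}^{-1}(l)$.

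Labeling each $v\in V'$ independently and uniformly from $S_v$ therefore satisfies an expected fraction at least $\zeta$ of all edges. This is a contradiction. ∎
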